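# Phase Retrieval in a Union of Subspaces without Identifying the Subspace: A Sharp Measurement–Size Law for Noiseless Decoding Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a signal in a known union of $R$ subspaces of dimension $d$ in $\mathbb R^n$ can be recovered from $m$ Gaussian amplitude measurements. We allow preprocessing and use exact real arithmetic. For noiseless measurements and fixed $m>d$ and $\varepsilon>0$, every union has a decoding tree with $O(R^{(m-1)/(m-d)+\varepsilon})$ leaves that recovers any fixed signal almost surely, up to sign, in $O(n+\log R)$ operations. For fixed $n>m$, this exponent is optimal among algebraic computation trees of depth $R^{o(1)}$. Trees of that depth which identify the subspace can require $R^{d-\varepsilon}$ leaves for every fixed $m$, so recovery can be much cheaper than identification. A second decoder allows $d$ to grow, and tolerates noise of known magnitude $\eta$ that is independent across measurements. If $d\log d=o(\log R)$, it uses $O(d+\log R)$ measurements, storage $n^2R^{1+o(1)}$ and time $n^2R^{o(1)}\log(1/\eta)$. For a fixed signal of norm at most one, its error is at most $\eta\,\mathrm{polylog}\,R$ with probability $0.95$.

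**Keywords:** phase retrieval, subspace identification, polynomial partitioning, sublinear-time decoding.

## 1. Introduction

In phase retrieval, a signal $x^*\in\mathbb R^n$ must be reconstructed from amplitudes

$$y_i=|\langle a_i,x^*\rangle|+e_i,\qquad i=1,\dots,m .$$

We take the rows $a_i$ of the matrix $A$ to be independent standard Gaussian vectors, and measure error by $\operatorname{dist}(x,x^*)=\min_\pm\|x\pm x^*\|_2$. Following Asif and Hegde [1], we assume that $x^*$ belongs to a known set

$$\mathcal M=\{U_r\alpha:\ \alpha\in\mathbb R^d,\ r\in[R]\},$$

where each $U_r\in\mathbb R^{n\times d}$ has orthonormal columns and $R\ge2$. The subspaces are arbitrary. They may intersect or be nearly parallel.

The guarantee in [1] uses $O(d+\log R)$ measurements, given a good initial estimate. Both stages of that algorithm, however, visit all $R$ subspaces. We ask whether the decoding time can also be logarithmic in $R$ once $A$ and $\mathcal M$ have been preprocessed, and what this costs in measurements and storage.

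For fixed $d$ and $m$ and noiseless data, the answer is governed by the exponent

$$\kappa(m)=\frac{m-1}{m-d}.$$

Theorem 1 gives a tree with $O(R^{\kappa(m)+\varepsilon})$ nodes that almost surely decodes a fixed signal in time $O(n+\log R)$. The exponent is $d$ at $m=d+1$, is below $2$ at $m=2d$, and tends to $1$ as $m/d$ grows. With $d-1$ more measurements, the same bounds hold for all signals simultaneously.

Theorem 2 shows that $\kappa(m)$ is optimal among algebraic computation trees of depth $R^{o(1)}$ when $n>m$. It also shows that the worst-case exponent for identifying the subspace is at least $d$ for every fixed $m$.

Theorem 3 treats bounded noise and growing $d$. It obtains almost linear storage and subpolynomial time in $R$ whenever $d\log d=o(\log R)$, from $O(d+\log R)$ measurements. This range includes $d$-sparse vectors with $d=n^{o(1)}$.

All running times refer to a real RAM that can draw Gaussian samples and find the roots of a univariate polynomial in time polynomial in its degree.

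## 2. Background

Non-convex methods for phase retrieval usually combine spectral initialization with local refinement [2]. Their structured versions project or optimize over the model at each step [1, 3, 4]. Sample-optimal initialization is available if one can optimize globally over the model [5]. For an unstructured list of subspaces, the direct implementation of these steps takes time at least $R$.

Nearest-subspace search is the natural way to accelerate them. Known structures with multiplicative guarantees use quasi-polynomial space [6], are restricted to affine lines [7], or treat sparse models with query time polynomial in $R$ [8]. Discretizing $\mathcal M$ at accuracy $\eta$ takes about $R\eta^{-d}$ points and does not give exact recovery.

For exact recovery in logarithmic time, the best bound we know comes from point location. With $d+1$ measurements, $y$ lies on one of $O(R)$ hyperplanes in a projective space of dimension $d$, and Chazelle's structure [9] finds it with storage $O(R^d)$. Additional measurements do not help this approach if the subspaces lie in a common $(d+1)$-dimensional space. Identification then contains Hopcroft's point–hyperplane incidence problem, which is conditionally hard even for very slowly growing $d$ [10].

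We use several existing ideas.

- The noiseless tree uses Guth's polynomial partitioning [11], made effective by sampling as in [12].
- Differentiating a polynomial relation with respect to a generic linear form goes back to Kronecker; see [13].
- The partition for noisy data adapts Forster's rescaling [14], which was used for point location in [15], and random hyperplane hashing [16].
- The last step for noisy data is $\ell_1$ regression [17] with geometrically decreasing subgradient steps [18].

The new ingredient is the treatment of queries on or near the zero set of a partitioning polynomial. In geometric searching these are the difficult queries, and they require a secondary structure. Here they can be decoded immediately, because we know how the zero set moves when $A$ changes.

## 3. Algorithm

Let $B$ be a block of $k$ rows. An *even form* is a homogeneous polynomial of degree $D$ in $z_1^2,\dots,z_k^2$. Even forms satisfy $P(|Bx|)=P(Bx)$, and they make up a space of dimension $N=\binom{D+k-1}{k-1}$.

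Given nonzero even forms $P_1,\dots,P_s$, the *cell* of $w\in\{\pm1\}^s$ is $\{z:w_jP_j(z)>0\text{ for all }j\}$. The *wall* is the set where some form vanishes. For a list $\mathcal S\subseteq[R]$, let $\mathcal S_w$ consist of those $r\in\mathcal S$ for which the range of $BU_r$ meets cell $w$.

Both decoders have two stages.

- *Descent*: Starting from $\mathcal S=[R]$, locate the measurements in a cell $w$ and pass to the shorter list $\mathcal S_w$.
- *Extraction*: When the measurements lie on or near a wall, compute the signal from that wall.

### 3.1 Noiseless measurements

Here $B=A$ and $k=m$. For constants $D$ and $q$ chosen in Section 4.1, put

$$s=\lfloor\log_2N\rfloor,\qquad \Delta=(44Ds)^{d-1},\qquad \lambda=2^s/(2\Delta).$$

Lemma 1 supplies a fixed semialgebraic map $\Psi$ that sends $q$ matrices of size $m\times d$ to $s$ nonzero even forms.

> **Algorithm 1: Noiseless decoder**
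>
> *Preprocessing a node with list $\mathcal S$, starting from $[R]$:*
> 1. Draw $r_1,\dots,r_q$ independently and uniformly from $\mathcal S$. Set $(P_1,\dots,P_s)=\Psi(AU_{r_1},\dots,AU_{r_q})$. Repeat until $|\mathcal S_w|\le|\mathcal S|/\lambda$ for all $w$.
> 2. Store the coefficients of the forms and their derivatives with respect to the entries of $A$, holding $r_1,\dots,r_q$ fixed.
> 3. Create a child for each nonempty $\mathcal S_w$.
>
> *Decoding:*
>
> 4. If $y=0$, return $0$. Otherwise follow the cells containing $y$ until $P_j(y)=0$ for some $j$.
> 5. Take a partial derivative of $P_j$ of least order that is nonzero at $y$. Write it as $\partial_{z_i}Q$, where $Q$ is a derivative of $P_j$ of one order less. Return
> $$\hat x=-\frac{\nabla_{a_i}Q(y)}{\partial_{z_i}Q(y)},\tag{1}$$
> where $\nabla_{a_i}$ acts on the coefficients of $Q$.

### 3.2 Noisy measurements

Suppose that $|e_i|\le\eta$. For a large integer $k$, put

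$$D=s=k^2,\quad \lambda=k^{k/2},\quad \beta=10^{-5},\quad L_0=\lfloor\log_\lambda R\rfloor,\quad L=200(L_0+1)/\beta .$$

Then $k^{k-1}\le N\le k^{3k}$. Let $v(z)\in\mathbb R^N$ list the monomials of degree $D$ in $z_1^2,\dots,z_k^2$.

> **Algorithm 2: Split$(\mathcal S,B)$**
>
> 1. Let $V_r=\operatorname{span}\{v(BU_r\alpha):\alpha\in\mathbb R^d\}$, $W_0=I$ and $\tau=\lceil k\log_2(\sqrt N(k/\eta)^{2D})\rceil$.
> 2. For $0\le t<\tau$, let $\Sigma_t$ be the average over $r\in\mathcal S$ of the orthogonal projectors onto $W_tV_r$. Let $\Pi_t$ project onto its eigenspaces with eigenvalue above $k^{3d+1}/N$. Set $W_{t+1}=(I-\Pi_t/2)W_t$.
> 3. Let $p_0$ be a longest row of $W_\tau$, and set $P_0(z)=\langle p_0,v(z)\rangle$.
> 4. Draw $t$ uniformly from $\{0,\dots,\tau-1\}$, and standard Gaussian $p_1,\dots,p_s\in\mathbb R^N$. Set $P_j(z)=\langle p_j,W_tv(z)\rangle$.

Cells are defined by $P_1,\dots,P_s$, and the zeros of $P_0$ are added to the wall. For a nonconstant polynomial $P$, define

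$$S_z(\rho)=\sum_{\mu\ne0}\frac{|\partial^\mu P(z)|}{\mu!}\,\rho^{|\mu|}.$$

The *clearance* $c_P(z)$ is the unique $\rho\ge0$ with $S_z(\rho)=|P(z)|$. For an output of Split, write $c(z)=\min_{0\le j\le s}c_{P_j}(z)$.

Divide the rows of $A$ into blocks $B_1,\dots,B_L$ of size $k$, a block $B_0$ of size $k+L$, and one *anchor* row $a$. Any other rows are unused. Denote the corresponding observations by $y^{(\ell)}$ and $y_a$.

Let $M$ be a large constant multiple of $n$. Draw a Gaussian matrix $H\in\mathbb R^{M\times n}$ with rows $h_i$, and uniform angles $\theta_i$. The *probes* are

$$g_i=a\cos\theta_i+h_i\sin\theta_i,\qquad g_i'=-a\sin\theta_i+h_i\cos\theta_i .$$

The signal is never measured against the probes. Those measurements are predicted from the walls.

> **Algorithm 3: Noisy decoder**
>
> *Preprocessing a node at level $\ell\le L$ with list $\mathcal S$, starting from $[R]$ at level $1$:*
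> 1. Store Split$(\mathcal S,B_\ell)$. If $\ell<L$, create a child for each $w$ with $0<|\mathcal S_w|\le|\mathcal S|/\lambda$, and a *repeat child* with list $\mathcal S$.
> 2. For each probe $g$, draw a uniform unit vector $u\in\mathbb R^k$ and $\xi\sim\mathcal N(0,k^4\eta^2I_k)$. Store them together with Split$(\mathcal S,B')$, where $B'=(I-uu^T)B_\ell+ug^T$.
>
> *Decoding:*
>
> 3. At level $\ell<L$, move to the child for the cell of $y^{(\ell)}$ if $c(y^{(\ell)})>\eta$ and that child exists. Otherwise move to the repeat child.
> 4. At each visited node, and for each of the $2^{k+1}$ signings $(z,z_a)$ of $(y^{(\ell)},y_a)$, compute a candidate as follows.
>    - For each probe $g$, restrict its stored forms to the line $t\mapsto(I-uu^T)(z+\xi)+tu$. Let $\mathcal L(g)$ be the set of real parts of their roots.
>    - For each $i$, choose $(t,t')\in\mathcal L(g_i)\times\mathcal L(g_i')$ minimizing $|t\cos\theta_i-t'\sin\theta_i-z_a|$. Set $b_i=t\sin\theta_i+t'\cos\theta_i$.
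>    - Start at $x^0=0$. While $\rho_j=(1-2^{-9})^j\ge32k^{24}\eta$, set $x^{j+1}=x^j-\frac{\rho_j}{64M}H^T\operatorname{sign}(Hx^j-b)$. The last iterate is the candidate.
> 5. Return the candidate $\hat x$ minimizing $\|\,|B_0\hat x|-y^{(0)}\|_2$.

## 4. Analysis

We use the following standard facts.

- **(F1)** Any $q$ real polynomials of degree at most $E\ge1$ in $p$ variables realize at most $(22Eq)^p$ sign vectors, zeros included (Warren's bound; see [19]).
- **(F2)** Suppose that a family of sets has at most $\Gamma$ traces on any $2q$ points, and that $q\ge8/\delta$. The probability that $q$ i.i.d. samples all miss some member of measure at least $\delta$ is at most $2\Gamma2^{-\delta q/2}$ [20].
- **(F3)** A first-order formula over the reals with coefficients in a subfield $\mathbb K$ defines a set that is semialgebraic over $\mathbb K$. Semialgebraic families have finite VC dimension and admit semialgebraic choice functions over the same field. Semialgebraic maps are $C^1$ on a dense open set [21, 22].

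### 4.1 Analysis of the noiseless decoder

**Theorem 1.** *Fix integers $m>d\ge1$ and $\varepsilon>0$. Implied constants depend only on these. Let $\mathcal M$ be any union of $R$ subspaces of dimension $d$, and let $e=0$.*

*(a) Almost surely, Algorithm 1 builds a tree with $O(R^{\kappa(m)+\varepsilon})$ nodes, with storage and expected preprocessing time $O(nR^{\kappa(m)+\varepsilon})$. It decodes in time $O(n+\log R)$. For each fixed $x^*\in\mathcal M$, it returns $\pm x^*$ almost surely. Almost surely, it also does so for almost every signal in each subspace.*

*(b) If $m\ge2d$, there is a decoder that almost surely returns $\pm x^*$ for all $x^*\in\mathcal M$ simultaneously. It has the same bounds, with $\kappa(m-d+1)$ in place of $\kappa(m)$.*

**Proof.** *Genericity.* Call a matrix *generic* over a countable field $\mathbb K\subset\mathbb R$ if its entries are algebraically independent over $\mathbb K$. A Gaussian matrix is almost surely generic over any fixed such field. No nonzero polynomial over $\mathbb K$ vanishes at a generic matrix. Therefore:

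$$\text{a semialgebraic set over }\mathbb K\text{ that contains a generic matrix contains a neighborhood of it.}\tag{2}$$

Let $\mathbb F$ be the field generated by the entries of all the $U_r$, and assume that $A$ is generic over $\mathbb F$. By (F3) and (2), the map $A'\mapsto\Psi(A'U_{r_1},\dots,A'U_{r_q})$ is $C^1$ near $A$ for every choice of indices. So the derivatives in step 2 exist.

*Size and time.* As $D\to\infty$, we have $2^s=D^{m-1+o(1)}$ and $\lambda=D^{m-d+o(1)}$. Fix $D$ so that $\lambda\ge2$ and $\log_\lambda2^s\le\kappa(m)+\varepsilon$.

The sets $\{Y:\operatorname{range}Y\text{ meets cell }w\}$ form a semialgebraic family as the forms vary. By the Vapnik–Chervonenkis theorem, there is a constant $q$ such that, with probability at least $1/2$, all their frequencies in the sample are within $2^{-s}$ of their frequencies in $\mathcal S$. Lemma 1 then gives

$$|\mathcal S_w|\le(\Delta+1)2^{-s}|\mathcal S|\le|\mathcal S|/\lambda .$$

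Hence step 1 needs at most two attempts on average.

The depth is at most $\log_\lambda R$. At depth $\ell$ there are at most $2^{s\ell}$ nodes, with total list length at most $R\Delta^\ell$. Both quantities sum over $\ell$ to $O(R^{\log_\lambda2^s})$. The map $\Psi$, its directional derivatives and the test $r\in\mathcal S_w$ are fixed semialgebraic objects, so each evaluation takes constant time. Once the products $AU_r$ are known, a node costs $O(n+|\mathcal S|)$ in expectation. Decoding costs $O(1)$ per level and $O(n)$ for (1).

*Correctness.* Let $0\ne x^*=U_{r^*}\alpha$, and suppose that $A$ is generic over $\mathbb K=\mathbb F(\alpha)$. If $r^*\in\mathcal S$ and $y$ lies in cell $w$, then $r^*\in\mathcal S_w$. The lists shrink strictly and stay nonempty, so the descent must reach a wall.

At that node, write $Q(A';z)$ to display the dependence of $Q$ on the matrix. The choice in step 5 gives $Q(A;y)=0$. The set

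$$\{A':\ Q(A';|A'x^*|)=0\}$$

is semialgebraic over $\mathbb K$ and contains $A$. By (2), it contains a neighborhood of $A$. Genericity also gives $\langle a_i,x^*\rangle\ne0$. We may therefore differentiate the identity with respect to row $i$:

$$\nabla_{a_i}Q(A;y)+\partial_{z_i}Q(A;y)\,\operatorname{sign}\langle a_i,x^*\rangle\,x^*=0 .$$

Thus (1) equals $\pm x^*$. The genericity assumption holds almost surely for fixed $\alpha$. Given $A$, it also holds whenever the entries of $\alpha$ are algebraically independent over $\mathbb F(A)$, which is true for almost every $\alpha$. This proves (a).

*All signals.* For (b), build a tree for every block of $m-d+1$ rows. Run them all, and return any output that satisfies $|A\hat x|=y$.

Let $x^*=U_{r^*}\alpha\neq0$ be arbitrary. The decoder is positively homogeneous in $y$, so we may assume that one entry of $\alpha$ equals $1$. Then $\mathbb K$ has transcendence degree at most $d-1$ over $\mathbb F$. Hence $\mathbb K(A)$ has transcendence degree at least $mn-(d-1)$ over $\mathbb K$.

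In any ordering of the rows, call a row *bad* if it is not generic over the field generated by $\mathbb K$ and the preceding rows. At most $d-1$ rows are bad. The other rows contain a block that is generic over $\mathbb K$, and this block returns $\pm x^*$.

Now suppose that a block $B$ returns $\hat x\ne\pm x^*$. Order its rows first. Since $B$ is not generic over $\mathbb K$, it contains a bad row. So one of the remaining $d-1$ rows, say $a$, is generic over $\mathbb K(B)$. The entries of $\hat x$ are definable, and hence algebraic, over $\mathbb K(B)$. It follows that $\langle a,\hat x\pm x^*\rangle\ne0$ for both signs, so $\hat x$ is rejected. ∎

It remains to construct $\Psi$. The argument is Guth's [11], applied to even forms.

**Lemma 1.** *For any $s$ even forms, the range of an $m\times d$ matrix meets at most $\Delta$ cells. There is a map $\Psi$, semialgebraic over $\mathbb Q$, that assigns to $Y_1,\dots,Y_q$ nonzero even forms for which each cell meets at most $\Delta2^{-s}q$ of their ranges.*

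**Proof.** The set of $\alpha$ with $Y\alpha$ in a given cell is open and invariant under nonzero scaling. If nonempty, it contains a point with $\alpha_d=1$. Now (F1) gives the first claim.

Theorem 1.2 of [11] states the following. For each nonempty $J\subseteq[s]$, let $f_J$ be a continuous real function on $\prod_{j=1}^sS^{2^{j-1}}$ that is odd in the factors $j\in J$ and even in the others. Then the $f_J$ have a common zero.

Since $N\ge2^s$, we can realize each sphere as a set of nonzero even forms. For $t>0$, put

$$\chi_t(P,w)=\sum_{r=1}^q\min\Big\{1,\ t\Big(\max_{\|\alpha\|_2=1}\min_jw_jP_j(Y_r\alpha)\Big)_+\Big\},\qquad f_J(P)=\sum_w\chi_t(P,w)\prod_{j\in J}w_j .$$

At a common zero $P^t$, the function $\chi_t(P^t,\cdot)$ is constant. Its sum over $w$ is at most $\Delta q$, so its value is at most $\Delta2^{-s}q$.

Let $P^t\to P$ along a sequence $t\to\infty$. If the range of $Y_r$ meets cell $w$ of $P$, its term in $\chi_t(P^t,w)$ eventually equals $1$. Hence $P$ has the required property. This property is first-order, so (F3) provides $\Psi$. ∎

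**Remark (complex signals).** Part (a) also holds for complex subspaces and complex Gaussian measurements, up to a global phase, with $m\ge2d$ and exponent $(m-1)/(m-2d+1)$. The proof needs two changes. Setting $\alpha_d=1$ leaves $2d-2$ real variables, so $\Delta=(44Ds)^{2d-2}$. The real gradient of $|\langle a_i,x^*\rangle|$ with respect to $a_i$ is a unimodular multiple of $x^*$, so (1) still applies. For $d\ge2$, even a single subspace requires $2d$ measurements [23].

### 4.2 Lower bounds

An *algebraic computation tree* takes $y\in\mathbb R^m$ as input. Each vertex loads a real constant, applies one of $+,-,\times,\div$ to available values, or branches on whether a value is positive or on whether it is zero. Division by zero never occurs. Each leaf returns values computed along its path.

The tree may depend arbitrarily on $A$ and $\mathcal M$. Algorithm 1 yields such a tree, with depth $O(n+\log R)$ and $O(R^{\kappa(m)+\varepsilon})$ leaves.

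**Theorem 2.** *Fix $d<m<n$ and $\varepsilon>0$, and let $T=T(R)=R^{o(1)}$. Let $A$ be Gaussian and $e=0$. Each statement below holds with probability $1-o(1)$ as $R\to\infty$.*

*(a) Let the subspaces be independent and uniformly distributed in $\mathbb R^n$. Every tree of depth at most $T$ that returns $\pm x^*$ for almost every signal in each subspace has at least $R^{\kappa(m)-\varepsilon}$ leaves.*

*(b) Let the subspaces be independent uniform hyperplanes of a fixed $(d+1)$-dimensional space. Suppose that a tree has depth at most $T$ and that each leaf is labeled with at most $T$ indices. If, for almost every signal in each subspace, the label includes a subspace containing the signal, then the tree has at least $R^{d-\varepsilon}$ leaves.*

**Proof.** The *region* of a leaf is the interior of the set of inputs in the positive orthant that reach it. Lemma 2 below reduces both parts to showing that each region meets few subspaces.

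(a) Condition on $A$, and choose a unit vector $\nu\in\ker A$. Represent the subspaces as ranges of independent Gaussian matrices $G_r\in\mathbb R^{n\times d}$. The vectors $G_r^T\nu$ are Gaussian and independent of the matrices $Y_r=AG_r$.

Consider a leaf whose output is the rational map $f$. If its region meets the range of $Y_r$, correctness gives

$$\langle\nu,f(Y_r\alpha)\rangle^2=\langle G_r^T\nu,\alpha\rangle^2$$

on a nonempty open set of $\alpha$. This identity determines $G_r^T\nu$ up to sign from $f$ and $Y_r$.

Condition on all the $Y_r$. Fix $T+1$ indices and the sequence of operations on a path, leaving its at most $T$ constants free. The tuples $(G_r^T\nu)$ for which the identity can hold at all these indices form a semialgebraic set of dimension at most $T$ in $\mathbb R^{d(T+1)}$. This set has probability zero, and there are finitely many choices of indices and operations.

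So almost surely every region of every correct tree meets at most $T$ of the ranges of the $Y_r$. These ranges are i.i.d. with a positive continuous density. Apply Lemma 2 and average over $A$.

(b) Use coordinates on the $(d+1)$-dimensional space, and prepend to the tree the computation of $|Ax|$ from $x$. This adds $O(1)$ to the depth and multiplies the number of leaves by $O(1)$. Almost every point of a hyperplane lies in no other. Hence a region that meets hyperplane $r$ must have $r$ in its label. Apply Lemma 2 in dimension $d+1$, where $\kappa(d+1)=d$. ∎

**Lemma 2.** *Let $E_1,\dots,E_R$ be i.i.d. $d$-dimensional subspaces of $\mathbb R^m$ with a fixed positive continuous density, and let $T=R^{o(1)}$. With probability $1-o(1)$, every tree of depth at most $T$ whose regions each meet at most $T$ of them has at least $R^{\kappa(m)-o(1)}$ leaves.*

**Proof.** We may assume $T\ge m$. There are $2^{O(T\log T)}$ possible sequences of operations on a path. For each, the statement "the range of $Y$ meets the region" is a formula with $O(1)$ quantified variables and $O(T)$ polynomials of degree $2^{O(T)}$. Its free variables are $Y$ and the constants.

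Quantifier elimination [21, Chapter 14] expresses it using $2^{T^{O(1)}}$ polynomials of degree $2^{O(T)}$. By (F1), applied in the constants, these conditions have at most $2^{T^{O(1)}}R^T$ traces on any $2R$ subspaces. This is the counting method of [19].

Divide the sample into $T+1$ groups and apply (F2) to each. A region that meets at most $T$ subspaces misses a whole group. So with probability $1-o(1)$, every such region $\Omega$ satisfies

$$\Pr[E\text{ meets }\Omega]\le T^{O(1)}\frac{\log R}{R}=R^{-1+o(1)}\tag{3}$$

for a fresh subspace $E$.

Let $Z=[1,2]^{m-1}\times\{1\}$, and let $\Omega'$ consist of the points of $Z$ that have a positive multiple in $\Omega$. The subspace $E$ cuts $\{y_m=1\}$ in an affine flat of dimension $d-1$. On the compact set of flats that meet $Z$, the law of this flat dominates a constant multiple of the motion-invariant measure.

The invariant measure of the flats that meet $\Omega'$ is the mean volume of the projection of $\Omega'$ onto a random $(m-d)$-dimensional subspace. By the Loomis–Whitney inequality [24], in any orthonormal frame the geometric mean of the volumes of the coordinate projections of that dimension is at least $\operatorname{vol}(\Omega')^{(m-d)/(m-1)}$. The arithmetic mean is no smaller. Averaging over frames gives

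$$\Pr[E\text{ meets }\Omega]\ge c\operatorname{vol}(\Omega')^{1/\kappa(m)}$$

for a constant $c>0$. With (3), this yields $\operatorname{vol}(\Omega')\le R^{-\kappa(m)+o(1)}$. The sets $\Omega'$ cover $Z$ up to measure zero, which proves the lemma. ∎

### 4.3 Analysis of the noisy decoder

**Theorem 3.** *There are absolute constants $C,C'$ with the following property. Let $\varepsilon\in(0,1]$, $k=\lceil Cd/\varepsilon\rceil$ and $m\ge C'(k+\log R)$. Fix any union $\mathcal M$ and any $x^*\in\mathcal M$ with $\|x^*\|_2\le1$. Assume that $|e_i|\le\eta$ for a known $\eta\in(0,1/2]$, and that the pairs $(a_i,e_i)$ are independent of one another and of the algorithm's randomness.*

*Then Algorithm 3 has storage $n^2k^{O(k)}R^{1+\varepsilon}$, preprocessing time $n^2k^{O(k)}R^{1+\varepsilon}\log(1/\eta)$ and decoding time $n^2k^{O(k)}\log^2R\,\log(1/\eta)$. With probability at least $0.95$,*

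$$\operatorname{dist}(\hat x,x^*)\le k^{25}\eta .$$

The noise $e_i$ may depend on $a_i$, so quantization is covered. If $d\log d=o(\log R)$, let $\varepsilon\to0$ slowly enough that $k\log k=o(\log R)$. This gives the statement in the abstract.

**Proof.** We use Lemmas 3 and 4 below, and take $C$ large.

*Resources.* The algorithm uses $kL+k+L+1=O(k+\log R)$ rows. A path has at most $L_0$ steps that shrink the list, and at each of them an index can enter at most $k^{5d}$ children. Thus each index occurs in at most $2^Lk^{5dL_0}=O(R^\varepsilon)$ nodes.

Each node makes $O(n)$ calls to Split. The decoder computes $L2^{k+1}$ candidates. Computing and testing one costs $nk^{O(k)}+O(n^2\log(1/\eta)+nL)$. The stated bounds follow.

*Descent.* Let $x^*$ lie in subspace $r^*$. If $c(y^{(\ell)})>\eta$, Lemma 4 shows that $y^{(\ell)}$ and $|B_\ell x^*|$ lie in the same cell. So every visited list contains $r^*$.

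Call a list $\mathcal S$ *stuck* if, for a fresh Gaussian block $B$ and a fresh run of Split$(\mathcal S,B)$,

$$\Pr[c(Bx^*)\le2\eta]\ge1-\beta .$$

The list at level $\ell$ is determined by earlier blocks, their noise and earlier calls to Split. Suppose that it is not stuck. Chebyshev's inequality gives $\|B_\ell x^*\|_\infty\le k$ with probability at least $1-1/k$. By Lemma 3, with conditional probability at least $\beta-8/k\ge\beta/2$, we have both $c(B_\ell x^*)>2\eta$ and $|\mathcal S_w|\le|\mathcal S|/\lambda$ for the cell $w$ of $B_\ell x^*$.

Clearance is unchanged by coordinate sign changes. In this event, therefore, $c(y^{(\ell)})>\eta$ and the list shrinks. This can happen at most $L_0$ times. Hence the expected number of visited lists that are not stuck is at most $2L_0/\beta$. By Markov's inequality, some visited list is stuck with probability at least $0.99$.

Condition on the history leading to the first stuck list. Its block $B$, the anchor and the probes are still fresh. Consider the correct signing, for which

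$$\|z-Bx^*\|_\infty\le\eta,\qquad|z_a-\langle a,x^*\rangle|\le\eta .$$

*One probe.* We claim that each probe $g$ satisfies

$$\Pr\big[\text{no element of }\mathcal L(g)\text{ is within }k^{12}\eta\text{ of }\langle g,x^*\rangle\big]\le\beta+O(1/k).\tag{4}$$

Given everything except $\xi$, the laws of $z+\xi$ and $Bx^*+\xi$ are within total variation distance $1/k$. So we may replace $z$ by $Bx^*$. The line in step 4 then becomes

$$t\mapsto B'x^*+\xi+\big(t-\langle g,x^*\rangle-\langle u,\xi\rangle\big)u .$$

Given $u$, the matrix $B'$ is standard Gaussian. Therefore $u$ is independent of $B'$, of the forms computed from $B'$, and of $\xi$, jointly.

Since the list is stuck, $c(B'x^*)\le2\eta$ with probability at least $1-\beta$. Also $\|\xi\|_\infty\le k^3\eta$ with probability at least $1-1/k$. When both hold, one of the forms has clearance at most $k^4\eta$ at $B'x^*+\xi$. By Lemma 4, with probability $1-O(1/k)$ its restriction has a root within $k^{11}\eta$ of $\langle g,x^*\rangle+\langle u,\xi\rangle$. Since $|\langle u,\xi\rangle|\le k^4\eta$, this proves (4).

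Almost surely no restriction is identically zero, so $|\mathcal L(g)|\le2D(s+1)\le k^5$.

*A pair of probes.* Drop the index $i$. We have

$$a=g\cos\theta-g'\sin\theta,\qquad h=g\sin\theta+g'\cos\theta .$$

By rotation invariance, $(g,g')$ is independent of $\theta$. Hence so is the set of at most $k^{10}$ error vectors

$$\omega=\big(t-\langle g,x^*\rangle,\ t'-\langle g',x^*\rangle\big),\qquad(t,t')\in\mathcal L(g)\times\mathcal L(g').$$

If both probes succeed in (4), the selected pair satisfies $|\omega_1\cos\theta-\omega_2\sin\theta|\le4k^{12}\eta$. Put $\delta=k^{24}\eta$. A fixed $\omega$ with $\|\omega\|_2>\delta$ satisfies this inequality with probability at most $4k^{-12}$. Since $|b-\langle h,x^*\rangle|\le\|\omega\|_2$ for the selected pair, a union bound gives

$$\Pr\big[|b-\langle h,x^*\rangle|>\delta\big]\le2\beta+O(1/k)\le3\beta .$$

By Markov's inequality, with probability at least $0.99$ the set $J$ of such indices has size at most $M/256$.

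*Regression.* If $M/n$ is a large enough constant, standard Gaussian bounds [25] give $\|H\|\le2\sqrt M$ and $\|Hx\|_1\ge M\|x\|_2/2$ for all $x$, with probability at least $0.99$. Cauchy–Schwarz then gives $\|H_Jx\|_1\le M\|x\|_2/8$. For $f(x)=\|Hx-b\|_1/M$, it follows that

$$f(x)-f(x^*)\ge\tfrac14\|x-x^*\|_2-2\delta .$$

The iteration takes steps of size $\rho_j/64$ along subgradients of $f$, which have norm at most $2$. Write $\gamma_j=\|x^j-x^*\|_2$. As long as $\rho_j\ge32\delta$,

$$\gamma_{j+1}^2\le\gamma_j^2-\frac{\rho_j}{32}\Big(\frac{\gamma_j}{4}-\frac{\rho_j}{16}\Big)+\frac{\rho_j^2}{1024}.$$

The right side is convex in $\gamma_j$, and it is at most $\rho_{j+1}^2$ at both $\gamma_j=0$ and $\gamma_j=\rho_j$. Since $\gamma_0\le1$, induction gives $\gamma_j\le\rho_j$. So one candidate has error at most $\delta'=32\delta$.

*Selection.* The candidates are independent of $B_0$, which has $k'=k+L$ rows. With probability at least $0.99$, the good candidate $x$ satisfies $\|B_0(x-x^*)\|_2\le10\delta'\sqrt{k'}$. The returned candidate then satisfies

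$$\big\|\,|B_0\hat x|-|B_0x^*|\,\big\|_2\le12\delta'\sqrt{k'} .$$

At least half of its row discrepancies are therefore at most $17\delta'$.

The discrepancy of a candidate $x$ in a row $a_i$ is $\min_\pm|\langle a_i,x\pm x^*\rangle|$. If $\operatorname{dist}(x,x^*)>2200\delta'$, it is at most $17\delta'$ with probability below $1/64$. This occurs in half the rows with probability at most $4^{-k'}$. A union bound over the candidates gives $L2^{k+1}4^{-k'}\le0.01$.

The five failure probabilities sum to at most $0.05$, and $2200\delta'\le k^{25}\eta$. ∎

**Lemma 3.** *Suppose that $k/d$ exceeds a large absolute constant. Split$(\mathcal S,B)$ and its nonempty lists can be computed in time $n|\mathcal S|k^{O(k)}\log(1/\eta)$. Each index belongs to at most $k^{5d}$ lists. For fixed $B$ and fixed $z$ with $\|z\|_\infty\le k$,*

$$\Pr\big[c(z)>\eta\text{ and the cell }w\text{ of }z\text{ has }|\mathcal S_w|>|\mathcal S|/\lambda\big]\le7/k .$$

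**Proof.** The cells met by a subspace are the strict sign vectors of $s$ polynomials of degree $2D$ in $d$ variables. By (F1) there are at most $k^{5d}$ of them, and they can be listed in time $k^{O(d)}$ [21, Chapter 13]. The remaining work is forming the products $BU_r$ and $\tau$ rounds of linear algebra in dimension $N$.

We have $\dim V_r\le(2D+1)^d\le k^{3d}$. Hence $\operatorname{tr}\Sigma_t\le k^{3d}$ and $\operatorname{rank}\Pi_t\le N/k$. It follows that $\det W_\tau\ge2^{-\tau N/k}$, and Hadamard's inequality gives $\|p_0\|_2\ge2^{-\tau/k}$.

We may assume $z\ne0$. Let $\phi_t=W_tv(z)/\|W_tv(z)\|_2$, and call $t$ *crowded* if $\|\Pi_t\phi_t\|_2^2>1/2$. A crowded step multiplies $\|W_tv(z)\|_2$ by at most $\sqrt{5/8}<2^{-1/3}$, and no step increases it. If at least $6\tau/k$ steps are crowded, then

$$|P_0(z)|\le2^{-2\tau/k}\sqrt N\,k^{2D}\le\|p_0\|_2\,\eta^{2D}.$$

The Taylor coefficients of $P_0$ of order $2D$, at any point, are the entries of $p_0$. So $c(z)\le\eta$ in this case, and there is nothing to prove.

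Otherwise, the random $t$ is crowded with probability at most $6/k$. Fix an uncrowded $t$, and put $\psi=(I-\Pi_t)\phi_t$. Then $\psi^T\Sigma_t\psi\le k^{3d+1}/N$. By Markov's inequality, the projection of $\psi$ onto $W_tV_r$ has norm at most $0.1$ for all but a fraction $100k^{3d+1}/N$ of the indices.

For such an index, the projection of $\phi_t$ has norm at most $2^{-1/2}+0.1<\cos(\pi/6)$. Whenever $BU_r\alpha\ne0$, the set

$$\{p:\ \langle p,\phi_t\rangle\,\langle p,W_tv(BU_r\alpha)\rangle<0\}$$

therefore has Gaussian measure at least $1/6$. If $r\in\mathcal S_w$, the sample $p_1,\dots,p_s$ misses one of these sets. By (F1), they have at most $k^{5d}$ traces on $2s$ points. By (F2),

$$\mathbb E\,\frac{|\mathcal S_w|}{|\mathcal S|}\le100k^{3d+2-k}+2k^{5d}2^{-k^2/12}\le\frac1{k\lambda}.$$

Markov's inequality contributes a further $1/k$. ∎

**Lemma 4.** *Let $P$ be a nonconstant polynomial of degree at most $2k^2$ in $k\ge16$ variables. Its clearance is $1$-Lipschitz in the $\ell_\infty$ norm and vanishes exactly where $P$ does. For fixed $z$ and a uniform unit vector $u$, with probability $1-O(1/k)$ the polynomial $t\mapsto P(z+tu)$ has a complex root of modulus at most $k^7c_P(z)$.*

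**Proof.** The claim about zeros is immediate. Put $\rho=c_P(z)$, and let $\|z'-z\|_\infty\le\delta<\rho$. Re-expanding the Taylor series at $z'$ gives

$$S_{z'}(\rho-\delta)\le S_z(\rho)-S_z(\delta)\le|P(z')| .$$

Hence $c_P(z')\ge\rho-\delta$, which proves the Lipschitz claim.

For the last claim we may assume $\rho>0$. Let $F_j$ be the homogeneous part of degree $j$ of $P(z+\cdot)$, and let $\|F_j\|_1$ be the sum of the absolute values of its coefficients. Since $\sum_{j\ge1}\|F_j\|_1\rho^j=|P(z)|$, some $j\ge1$ has $\|F_j\|_1\ge(2\rho)^{-j}|P(z)|$.

Write $u=g/\|g\|_2$ with $g$ standard Gaussian. The Hermite components of degree $j$ show that $\mathbb EF_j(g)^2$ is at least the sum of the squared coefficients of $F_j$. That sum is at least $k^{-j}\|F_j\|_1^2$.

The Carbery–Wright inequality [26] states that a polynomial $F$ of degree $j$ satisfies $\Pr[|F(g)|\le\zeta^j(\mathbb EF(g)^2)^{1/2}]=O(j\zeta)$. Taking $\zeta=k^{-3}$, we obtain with probability $1-O(1/k)$

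$$|F_j(g)|\ge(2k^{7/2}\rho)^{-j}|P(z)| .$$

Let $t_0$ be a root of $t\mapsto P(z+tg)$ of least modulus. Expressing the coefficients through the reciprocals of the roots gives $|F_j(g)/P(z)|\le(2k^2/|t_0|)^j$. Hence $|t_0|\le4k^{11/2}\rho$. Finally, $\|g\|_2\le k$ with probability at least $1-1/k$, and then $t_0\|g\|_2$ is the required root. ∎

## 5. Limitations

The constants are large, and we report no simulations. Theorem 1 relies on exact arithmetic. Theorem 3 tolerates noise, but it uses more measurements and amplifies the noise by a power of $d/\varepsilon$.

Theorem 2 concerns real signals and computation trees. It does not bound the storage of arbitrary data structures, and we do not know whether the exponent in Theorem 1(b) is optimal.

Preprocessing reads all $R$ subspaces, so these results do not give a polynomial-time algorithm for sparse phase retrieval. It also remains open whether the factor $k^{O(k)}$ in Theorem 3 can be made polynomial.
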